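# Overparametrized random equations with large labels: The exponent of the query complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the coordinates of $F:\mathbb R^d\to\mathbb R^n$ be i.i.d. rotationally invariant Gaussian polynomials with covariance $\xi$. We look for a zero of $F$ on the unit sphere, as $n/d\to\alpha\in(0,1)$. Montanari and Subag exhibited a regime in which zeros exist but their algorithms do not find them. We ask how many adaptive linear queries (values, derivatives or coefficients of $F$) are needed in this regime, when computation is free.

For $\xi(t)=\xi_0+t^p$ we determine the exponent up to a factor $1+o(1)$, where $\xi_0\to\infty$ after $d\to\infty$. Let
$$\kappa=e^{\alpha\xi_0}\Big(\frac{1-\alpha}{e\,\alpha\xi_0}\Big)^{1-\alpha}.$$
For every fixed degree $p\ge2$, finding even an approximate zero takes $d^{(1-o(1))\kappa}$ queries. If $p\ge(1+o(1))\kappa$, then $d^{(1+o(1))\kappa}$ evaluations suffice to start an iteration that converges geometrically to an exact zero. If $p\le(1-o(1))\kappa$, there are no zeros.

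For every polynomial $\xi$ with $\xi(0)>0=\xi'(0)$, we also show that $d^k$ queries improve the threshold of Hessian descent by at most a factor $O(\log k)$. This order is attained.

## 1 Introduction

Montanari and Subag [MS23] proposed the following model for interpolating $n$ random labels with $d$ parameters. Let $\xi(t)=\sum_{j\le p}\xi_jt^j$ have non-negative coefficients, and let $F_1,\dots,F_n$ be independent centered Gaussian polynomials with $\mathbb E[F_i(x)F_i(y)]=\xi(\langle x,y\rangle)$. The constant terms, of variance $\xi_0$, play the role of labels. The task is to find a point of
$$\mathsf{Sol}(\varepsilon):=\{x\in\mathbb S^{d-1}:\ \|F(x)\|^2\le n\xi(1)\varepsilon\},$$
where $\xi$ is fixed and $n/d\to\alpha\in(0,1)$.

Their Hessian descent algorithm, which builds on [Sub21], succeeds for $\alpha<\alpha_{\rm HD}(\xi)$. By [MS23, Corollary 4.2],
$$\frac{A(\xi)}{1+A(\xi)}\le\alpha_{\rm HD}(\xi)\le A(\xi),\qquad A(\xi):=\frac1{\xi_0}\Big(\int_0^1\sqrt{\xi''(t)}\,dt\Big)^2.\tag{1}$$
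For $\xi(t)=\xi_0+t^p$ this guarantee requires $\alpha\xi_0\le4$, whereas solutions exist up to $\alpha\xi_0\approx\log p$.

The same authors recently proved that their algorithms are optimal among Lipschitz algorithms, and more generally among overlap-concentrated ones [MS26]. Their proof uses the branching overlap gap method of Huang and Sellke [HS21]. This is the closest earlier work. It restricts the stability of the algorithm, and is not known to apply, for instance, to $d^{10}$ steps of Newton's method or of simulated annealing.

We restrict only the amount of information collected about $F$. Lower bounds of this kind are classical for worst-case optimization [NY83], and are known for eigenvectors of random matrices [SER18]. We are not aware of one for the present model. Our results are as follows.

**Query exponent.** For $\xi(t)=\xi_0+t^p$ with $\xi_0$ large and $p\ge(1+o(1))\kappa$, the number of queries needed is $d^{(1+o(1))\kappa}$. The cost of entering the hard regime is thus doubly exponential in $\alpha\xi_0$. To leading order, the exponent does not depend on the degree.

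**Localization.** In the same model, for large $k$, an algorithm with $d^k$ queries does essentially no better than a search of one fixed cap of radius $(1+o(1))\sqrt{k/p}$. The lazy analysis of gradient descent in [MS23, Section 3] looks for a solution near the initialization. Up to the size of the neighborhood, no other method gains much by looking elsewhere.

**General covariances.** For polynomial $\xi$ with $\xi(0)>0=\xi'(0)$, no algorithm with $d^k$ queries succeeds beyond $C\alpha_{\rm HD}(\xi)\log k$, where $C$ is an absolute constant.

**Solutions in a cap.** For $\xi(t)=\xi_0+t^p$ with $\xi_0$ large, a fixed cap begins to contain solutions at radius $(1+o(1))\sqrt{\kappa/p}$.

Section 2 states the main theorem. Section 3 treats localization and general covariances, Section 4 treats caps, and Section 5 gives the matching algorithm. The longer proofs are in the appendices.

### Definitions and notations

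Write $b:=-F(0)\sim\mathsf N(0,\xi_0I_n)$ and $\zeta:=\xi-\xi_0$. Then
$$F(x)=f(x)-b,\qquad f(x)=G\varphi(x),\qquad\varphi(x):=(\sqrt{\xi_j}\,x^{\otimes j})_{1\le j\le p}\in\mathbb R^D,$$
where $G\in\mathbb R^{n\times D}$ has i.i.d. $\mathsf N(0,1)$ entries and is independent of $b$.

A *query* is a vector $a\in\mathbb R^D$, and its answer is $Ga\in\mathbb R^n$. An *algorithm* knows $b$ and a random seed, chooses its queries adaptively, and outputs $x^{\rm alg}\in\mathbb S^{d-1}$. Its rules need only be measurable. One query returns a value $F(x)$, or one coefficient of all $n$ polynomials. All derivatives of order $j$ at a point cost at most $d^j$ queries, so a step of Hessian descent costs $O(d^2)$.

We write $\mathsf{Cap}(h):=\{x\in\mathbb S^{d-1}:x_1\ge\sqrt{1-h}\}$ for $h\in(0,1]$. This set lies in a Euclidean ball of radius $\sqrt h$. Under the uniform probability measure $\mu$ it has mass $h^{d/2}e^{o(d)}$. For a matrix with $n$ rows, $\sigma_{\min}$ is its $n$-th singular value. "With high probability" refers to $d\to\infty$ with all other parameters fixed.

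## 2 The query exponent

Define
$$E:=\sqrt{\alpha\xi_0},\qquad\kappa:=e^{E^2}\Big(\frac{1-\alpha}{eE^2}\Big)^{1-\alpha}.\tag{2}$$

**Theorem 1.** *Fix $\alpha,\eta\in(0,1)$. Let $\xi(t)=\xi_0+t^p$, where $p\ge2$ and $\xi_0$ exceeds a constant depending only on $\alpha,\eta$. There is $\varepsilon=\varepsilon(\alpha,\eta,\xi_0)>0$ such that the following hold.*

*(a) Every algorithm making at most $d^{(1-\eta)\kappa}$ queries satisfies $\mathbb P(x^{\rm alg}\in\mathsf{Sol}(\varepsilon))\to0$.*

*(b) If $p\ge(1+\eta)\kappa$, then with high probability Algorithm 1 below converges to some $x^*\in\mathsf{Sol}(0)$. After at most $d^{(1+\eta)\kappa}$ evaluations of $F$ at predetermined points, and $N$ adaptive evaluations, it is within distance $2^{-N}$ of $x^*$.*

*(c) If $p\le(1-\eta)\kappa$, then $\mathsf{Sol}(\varepsilon)=\emptyset$ with high probability.*

**Remark 2.1.** Take the scaling $\xi_0=\gamma\log p$ of [MS23, Eq. (12)], with $0<\alpha\gamma\le1$. For large $p$ solutions exist, and the exponent is
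$$(1+o_p(1))\,p^{\alpha\gamma}\Big(\frac{1-\alpha}{e\,\alpha\gamma\log p}\Big)^{1-\alpha}.$$
Hence, however small $\alpha>0$ is, no budget $d^C$ works for all degrees.

**Remark 2.2.** The constant $\kappa$ comes from linear algebra. Given $b$, a linear Gaussian system $A\theta=b$ has a solution on the sphere with probability $\mathbb P(\chi^2_{d-n+1}\ge\|b\|^2)$. For $E^2>1-\alpha$ this equals $\kappa^{-d/2}e^{o(d)}$.

**Remark 2.3.** Parts (b) and (c) place the satisfiability transition at $p=(1+o(1))\kappa$. The second moment bound of [MS23, Theorem 1] needs $p\ge(4^{1-\alpha}-o(1))\kappa$, as one sees by evaluating its function $\Psi$ at $r=1-2(1-\alpha)/(pE^2)$. A different second moment is therefore required to match part (a).

## 3 Localization of adaptive algorithms

Assume $\zeta(1)=1$. For an integer $k\ge1$ and $h\in(0,1)$, define
$$v(h)^2:=\sum_{j\ge1}\xi_j\,\mathbb P(\mathrm{Bin}(j,h)\le k),\qquad
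\Delta(h):=\sum_{\ell\ge0:\,2^\ell h<1}v(2^\ell h)\sqrt{\log\Big(e+\frac{\zeta'(1)2^\ell h}{v(2^\ell h)^2}\Big)}.$$
At a boundary point of $\mathsf{Cap}(h)$, the quantity $v(h)^2$ is the variance carried by the monomials of degree at most $k$ in $x_2,\dots,x_d$. It is positive and non-increasing in $h$.

**Theorem 2.** *Let $\zeta$ be a polynomial as above, $n\le d$, and $v(h)<1/2$. Let $L:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz and independent of $G$. For every algorithm making $o(d^{k+1})$ queries and all large $d$, with probability at least $1-e^{-v(h)^2d/5}$,*
$$L(f(x^{\rm alg}))\ge\mathbb E_G\min_{x\in\mathsf{Cap}(h)}L(f(x))-C\Delta(h)\sqrt d.$$
*Here $C$ is an absolute constant.*

*Proof technique.* We run an observer alongside the algorithm. Using a small multiple of $d$ bits of advice, the observer maintains a guess $m$ of the final output. The guess is such that the queries made so far see only the terms of degree at most $k$ in $x^{\rm alg}-m$. These terms are negligible until $m$ is within $\sqrt h$ of the output. From then on, the output is confined to a cap where $f$ is essentially fresh. The proof is in Appendix B.

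For $\zeta(t)=t^p$, $h=s/p$ and $k\le(1-\eta)s$, Chernoff's bound gives $v(2^\ell h)^2\le e^{-\eta^22^\ell s/2}$. Therefore, uniformly in $p>s$,
$$\Delta(s/p)\le e^{-c(\eta)s}\qquad\text{for all large }s.\tag{3}$$
Conversely, Lemma 5.1 shows that if $k\ge(1+\eta)s$, then $O(d^k)$ evaluations determine $f$ on $\mathsf{Cap}(s/p)$ up to an error $e^{-c(\eta)s}\sqrt d$. So for pure models the radius in Theorem 2 is asymptotically sharp, for every Lipschitz loss.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\xi$ be a polynomial with $\xi(0)>0=\xi'(0)$, let $k\ge2$ be an integer, and let $\alpha\in(0,1)$. If $\alpha>C\alpha_{\rm HD}(\xi)\log k$, then for some $\varepsilon>0$ every algorithm with $d^k$ queries satisfies $\mathbb P(x^{\rm alg}\in\mathsf{Sol}(\varepsilon))\to0$.*

*Proof.* Write $f=\sum_{i\ge1}c_if^{(i)}$, where $f^{(i)}$ has unit variance and contains the degrees in $[2^i,2^{i+1})$. We claim that $\|f^{(i)}(x^{\rm alg})\|\le C'\sqrt{d\log k}$ with high probability.

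If $2^i\le16k$, this bound holds on the whole sphere by Lemma A.1. Otherwise, include the other blocks in the seed and apply Theorem 2 to $f^{(i)}$, with $L=-\|\cdot\|$ and $h=16k/2^i$. For this block $v(2^\ell h)^2\le e^{-7k2^\ell}$ and $\zeta'(1)h\le32k$. Thus $\Delta(h)$ is bounded by an absolute constant. Lemma A.1 bounds the expected maximum over the cap by $C''\sqrt{d\log k}$, which proves the claim.

On $[1-2^{-i},1-2^{-i-1}]$ we have $\sqrt{\xi''}\ge2^ic_i/6$. Hence $\sum_ic_i\le12\int_0^1\sqrt{\xi''}$, and
$$\|F(x^{\rm alg})\|\ge\sqrt{d\xi_0}\,\big(\sqrt\alpha-12C'\sqrt{A(\xi)\log k}-o_P(1)\big).$$
For large $C$ the hypothesis forces $\alpha_{\rm HD}<1/2$. Then $A(\xi)\le2\alpha_{\rm HD}$ by (1), so the bracket is bounded away from zero. ∎

The order $\log k$ cannot be improved. Fix $\alpha$, and take $\xi_0=(\log k)/\alpha$ and $p\ge k$, so that $\kappa=o(k)$. For large $k$, Theorem 1(b) solves this system with $d^k$ queries, while (1) gives $\alpha\ge\alpha_{\rm HD}(\log k)/4$.

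## 4 Existence of solutions in a cap

From here on, except in Lemma A.1 and Appendix B, we take $\xi(t)=\xi_0+t^p$. We condition on $b$ and assume $\|b\|^2/d\to E^2$. In both propositions below, $E$ exceeds a constant depending only on $\alpha,\eta\in(0,1)$.

### 4.1 Upper bound

**Proposition 4.1.** *If $p\ge2$ and $1\le s\le\min\{p,(1-\eta)\kappa\}$, then with high probability*
$$\min_{x\in\mathsf{Cap}(s/p)}\|F(x)\|\ge\frac{\eta\sqrt{1-\alpha}}{4E}\sqrt d.$$

The proof, in Appendix C, uses the exponential form of Gordon's inequality from [MS23, Theorem 2], applied conditionally on the labels.

*Proof of Theorem 1(a) and (c).* Let $s=(1-\eta/2)\kappa$, $\delta=\eta\sqrt{1-\alpha}/(8E)$ and $\varepsilon=\delta^2/(4\xi(1))$. If $p\le s$, apply Proposition 4.1 with $\eta/2$ to both hemispheres. This shows that $\mathsf{Sol}(\varepsilon)$ is empty with high probability, which proves (c), and also (a) in this case.

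If $p>s$, apply Theorem 2 with $k=\lfloor(1-\eta)\kappa\rfloor\le(1-\eta/2)s$, $h=s/p$ and $L=\|\cdot-b\|$. By Proposition 4.1 the expected minimum is at least $(\delta-o(1))\sqrt d$. By (3), $C\Delta(h)<\delta/4$ for large $E$. Hence $\|F(x^{\rm alg})\|\ge\delta\sqrt d/2$ with high probability. ∎

### 4.2 Lower bound

Let $Z(x):=p^{-1/2}DF(x)|_{x^\perp}$ be the normalized tangential Jacobian.

**Proposition 4.2.** *Let $p\ge(1+\eta)\kappa$ and $s=(1+\eta/2)\kappa$. With high probability, some $x\in\mathsf{Cap}(s/p)$ satisfies*
$$\|F(x)\|\le E^{-1.6}\sqrt d,\qquad\sigma_{\min}(Z(x))\ge E^{-0.2}\sqrt d.$$

*Proof technique.* We count points $y$ at which the linearized system is barely solvable, so that its solutions form a very small sphere near $y$. Such points occur in clusters of minimal volume. This removes the factor $4^{1-\alpha}$ of Remark 2.3. The proof is in Appendix D.

## 5 A matching algorithm

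Let $\tilde f$ be the sum of the monomials of $f$ that have degree at most $k$ in $x_2,\dots,x_d$, and set $\tilde Z(x):=p^{-1/2}D\tilde f(x)|_{x^\perp}$.

Each such monomial appears in the restriction of $f$ to the span of $e_1$ and $k$ other coordinate vectors. That restriction is determined by its values at $\binom{p+k}k$ fixed points of the sphere. Hence $\binom{p+k}kd^k$ evaluations determine $\tilde f$.

**Lemma 5.1.** *For $\eta\in(0,1)$ there are $c,s_*>0$ such that, if $s_*\le s\le p$ and $k\ge(1+\eta)s$, then with high probability*
$$\sup_{x\in\mathsf{Cap}(s/p)}\big(\|f(x)-\tilde f(x)\|+\|Z(x)-\tilde Z(x)\|_{\rm op}\big)\le e^{-cs}\sqrt d.$$

> **Algorithm 1: Taylor search**
>
> **Data:** Evaluation access to $F$; $s=(1+\eta/2)\kappa$; $k=\lceil(1+3\eta/4)\kappa\rceil$; number of steps $N$.
>
> 1. Compute $\tilde f$ by interpolation.
> 2. By exhaustive search, find $x_0\in\mathsf{Cap}(s/p)$ with $\|\tilde f(x_0)-b\|\le2E^{-1.6}\sqrt d$ and $\sigma_{\min}(\tilde Z(x_0))\ge\frac12E^{-0.2}\sqrt d$.
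> 3. For $u\perp x_0$, let $x(u)=(x_0+u/\sqrt p)/\|x_0+u/\sqrt p\|$. Starting from $u_0=0$, iterate $u_{i+1}=u_i-\tilde Z(x_0)^+F(x(u_i))$, where $^+$ denotes the pseudoinverse.
>
> **Return** $x(u_N)$.

Lemma 5.1 and Theorem 1(b) are proved in Appendix E.

## 6 Discussion

Theorem 1(a) is unconditional. It also bounds from below the number of coefficients that any program must read. It does not exclude algorithms that run in time polynomial in the full input size $nd^p$. In the other direction, step 2 of Algorithm 1 is not efficient. The conjecture of [MS23] on polynomial-time algorithms therefore remains open.

Two further questions are the exact exponent at moderate $\xi_0$, and the behavior for $\alpha\ge1$, where the linear algebra behind (2) changes.

## A Basic estimates

We may assume that the queries $a_1,a_2,\dots$ are orthonormal. Let $\Pi_t$ be the projection onto the span of the first $t$ queries. Let $\mathcal F_t$ be generated by $b$, the seed and the first $t$ answers, so that $\Pi_{t+1}$ is $\mathcal F_t$-measurable.

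By induction on $t$, given $\mathcal F_t$ the matrix $G(I-\Pi_t)$ has the law of $G'(I-\Pi_t)$, where $G'$ is an independent copy of $G$. In particular, $Ga_{t+1}\sim\mathsf N(0,I_n)$ is independent of $\mathcal F_t$.

**Lemma A.1.** *Let $n\le d$, let $t\le t'$ be deterministic, and set $\Pi=\Pi_{t'}-\Pi_t$. Let $T\subset\mathbb R^D$ be an $\mathcal F_t$-measurable set that has a $u$-net of size at most $(1+R/u)^{4d}$ for every $u>0$. For $v>0$ and $\tau\ge1$, with probability at least $1-e^{-\tau d}$,*
$$\|G\Pi\psi\|\le Cv\sqrt{d\,(\tau+\log(1+R/v))}\qquad\text{for all }\psi\in T\text{ with }\|\Pi\psi\|\le v.$$
*Here $C$ is absolute. In particular, the bound holds for any deterministic projection $\Pi$.*

*Proof.* Condition on $\mathcal F_t$. For fixed $\psi$ and a unit vector $e\in\mathbb R^n$,
$$\langle e,G\Pi\psi\rangle=\sum_{t<i\le t'}\langle e,Ga_i\rangle\langle a_i,\psi\rangle.$$
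This is a sum of conditionally Gaussian martingale increments, with total conditional variance $\|\Pi\psi\|^2$. The exponential martingale and a $1/2$-net of $\mathbb S^{n-1}$ give
$$\mathbb P(\|G\Pi\psi\|\ge2wz,\ \|\Pi\psi\|\le w)\le5^ne^{-z^2/2}.$$
Take $2^{-i}v$-nets of $T$ for $i\ge0$. Apply this bound to the points of the first net with $w=2v$, and to the links between nets $i-1$ and $i$ with $w=3\cdot2^{-i}v$. At level $i$ use $z=C\sqrt{d(\tau+i+\log(1+R/v))}$. A union bound and summation along the chain finish the proof. ∎

On the sphere, $\varphi$ is $\sqrt{\zeta'(1)}$-Lipschitz. If $K\subset\mathbb S^{d-1}$ lies in a ball of radius $\sqrt h$, the lemma therefore applies to $T=\varphi(K)$ with $R=2\sqrt{\zeta'(1)h}$.

Now let $\varphi(x)=x^{\otimes p}$. For $y\in\mathbb S^{d-1}$, define a linear isometry $J_y:\mathbb R^d\to\mathbb R^D$ by $J_yy=\varphi(y)$ and $J_yw=p^{-1/2}D\varphi(y)w$ for $w\perp y$. Set
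$$A_y:=GJ_y,\qquad R_y:=I-J_yJ_y^{\mathsf T},\qquad\theta_y(x):=J_y^{\mathsf T}\varphi(x).$$
Then $Z(y)=A_y|_{y^\perp}$ and
$$f(x)=A_y\theta_y(x)+GR_y\varphi(x).\tag{4}$$
The matrix $A_y\in\mathbb R^{n\times d}$ is standard Gaussian and independent of $GR_y$.

We write $\mathsf B_y(r):=\{x\in\mathbb S^{d-1}:\sqrt p\|x-y\|\le r\}$. For $r\le1$, this is a rotated copy of $\mathsf{Cap}(h)$ with $h=\frac{r^2}p(1-\frac{r^2}{4p})$.

**Lemma A.2.** *For $x,y\in\mathbb S^{d-1}$, let $q=\langle x,y\rangle$, $u=\sqrt p\|x-y\|$ and $t=p(1-q^2)\le u^2$. Then:*

1. $\theta_y(x)=q^py+\sqrt p\,q^{p-1}(x-qy)$, *and* $1-\|\theta_y(x)\|^2=\|R_y\varphi(x)\|^2\le u^4/2$.
2. $u-u^3/4\le\|\varphi(x)-\varphi(y)\|\le u$.
3. *If $w\perp x$ and $w'\perp y$ have norm at most one, then* $\|J_xw-J_yw'\|^2\le\|w-w'\|^2+3u^2$.
4. $\|J_x^{\mathsf T}J_y\|_{\rm op}\le C(1+t)|q|^{p-2}$.

*Proof.* Expanding $(qy+(x-qy))^{\otimes p}$ gives the formula for $\theta_y$, and shows that $\|R_y\varphi(x)\|^2=\mathbb P(\mathrm{Bin}(p,1-q^2)\ge2)\le t^2/2$. Part 2 follows from $\|\varphi(x)-\varphi(y)\|^2=2-2(1-u^2/(2p))^p$. Parts 3 and 4 follow from part 1 and the identity
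$$\langle J_xw,J_yw'\rangle=q^{p-1}\langle w,w'\rangle+(p-1)q^{p-2}\langle w,y\rangle\langle x,w'\rangle,$$
since $|\langle w,y\rangle|,|\langle x,w'\rangle|\le\sqrt{1-q^2}$ and $2(1-q^{p-1})\le u^2$. ∎

## B Localization: Proof of Theorem 2

### B.1 Tensor powers seen by a small subspace

The next lemma is deterministic. It says that if a subspace of dimension $o(d^j)$ captures a constant part of $y^{\otimes j}$, then a direction correlated with $y$ has a short description.

Its packing step is the Gaussian shift argument for the dual Sudakov inequality [LT91, Section 3.3], which Latała [Lat06] applied to tensors. The iteration in Section B.2 is an energy decrement of the kind used by Frieze and Kannan [FK99].

**Lemma B.1.** *For $j\ge1$ and $\epsilon,\beta\in(0,1)$, there are $\delta>0$ and a finite set $\mathcal R\subset(0,1)$ such that the following holds for large $d$. Let $0\preceq W\preceq I$ act on $(\mathbb R^d)^{\otimes j}$, with $\operatorname{tr}W\le\delta d^j$. There exist sets $\mathcal Z_\varrho\subset\mathbb S^{d-1}$, $\varrho\in\mathcal R$, with $|\mathcal Z_\varrho|\le e^{\beta\varrho^2d}$, such that*
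$$\|y\|\le1,\ \ \langle y^{\otimes j},Wy^{\otimes j}\rangle\ge\epsilon\quad\Longrightarrow\quad\langle y,z\rangle\ge\varrho\ \text{ for some }\varrho\in\mathcal R,\ z\in\mathcal Z_\varrho.$$

*Proof.* We use induction on $j$. By averaging, we may assume that $W$ commutes with permutations of the factors. Let $W_i$ be $d^{-i}$ times the partial trace of $W$ over $i$ factors. Then $0\preceq W_i\preceq I$ and $\operatorname{tr}W_i\le\delta d^{j-i}$. Set $Q_i(y):=\langle y^{\otimes(j-i)},W_iy^{\otimes(j-i)}\rangle$ and
$$\varrho=\epsilon/2,\qquad\sigma^2=\frac{2j}{\beta\varrho^2},\qquad\epsilon'=\frac{\epsilon}{32(1+\sigma^2)^j}.$$
Take $\delta\le\epsilon'$, so that $Q_j\le\epsilon'$. Points with $Q_i(y)>\epsilon'$ for some $1\le i<j$ are handled by the induction hypothesis for $W_i$, with parameters $(\epsilon',\beta/2)$ and $\delta$ small enough. For $j=1$ there are no such points. It remains to treat
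$$T:=\{y:\ \|y\|\le1,\ Q_0(y)\ge\epsilon,\ Q_i(y)\le\epsilon'\text{ for }1\le i\le j\}.$$

Choose a maximal family $y_1,\dots,y_N\in T$ such that the vectors $W^{1/2}y_\ell^{\otimes j}$ are more than $\sqrt\epsilon/2$ apart. Let $\nu_\ell$ be the joint law of independent vectors $Y_1,\dots,Y_j\sim\mathsf N(y_\ell,\sigma^2I_d/d)$, and let $\nu_0$ be the centered version. Cross terms vanish by independence, so
$$\mathbb E_{\nu_\ell}\big\|W^{1/2}(Y_1\otimes\cdots\otimes Y_j-y_\ell^{\otimes j})\big\|^2=\sum_{i=1}^j\binom ji\sigma^{2i}Q_i(y_\ell)\le\frac\epsilon{32}.$$
Let $U_\ell$ be the event that this norm is at most $\sqrt\epsilon/4$. These events are disjoint, and $\nu_\ell(U_\ell)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\nu_0(U_\ell)\,\mathbb E_{\nu_0}(d\nu_\ell/d\nu_0)^2\le\nu_0(U_\ell)\,e^{jd/\sigma^2}.$$
Hence $N\le4e^{\beta\varrho^2d/2}$.

For $y\in T$, maximality gives an index $\ell$ with
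$$\langle y^{\otimes j},Wy_\ell^{\otimes j}\rangle\ge Q_0(y)-\tfrac12\sqrt{\epsilon Q_0(y)}\ge\varrho.$$
View $Wy_\ell^{\otimes j}$ as a $d\times d^{j-1}$ matrix $V_\ell$. Then $\|V_\ell\|_F\le1$ and $\|V_\ell^{\mathsf T}y\|\ge\varrho$. So some left singular vector $z$ of $V_\ell$ has $|\langle y,z\rangle|\ge\varrho$.

Add the singular vectors of all the $V_\ell$, with both signs, to $\mathcal Z_\varrho$. There are at most $2dN$ of them. For large $d$, their union with the lists from the induction satisfies the size bounds. ∎

The lists can be chosen measurably in $W$. To do so, round $W$ to a finite $\epsilon/2$-net of the admissible operators and apply the lemma with $\epsilon/2$.

### B.2 The observer

Since $v(h)<1/2$, we have $k<p$, so the number of queries is $o(D)$. Add a last query so that $\varphi(x^{\rm alg})$ lies in the span of the queries. We may assume that there are exactly $M=o(d^{k+1})$ queries.

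Let $H_\ell=2^\ell h$, and let $\ell_*$ be the first index with $H_{\ell_*}\ge1$. Put $\beta=v(h)^2/4$, and let $\epsilon>0$ be a small constant, fixed below.

For $\|m\|\le2$ and $\|y\|\le1$, the degree-$j$ block of $\varphi(m+y)$ is
$$\sqrt{\xi_j}\sum_{S\subseteq[j]}\iota_{j,S}(y^{\otimes|S|}),$$
where the linear map $\iota_{j,S}$ inserts $m$ in the positions outside $S$. Let $\varphi_{\le k}(m,y)$ collect the terms with $|S|\le k$.

Given a projection $\Pi$ of rank at most $M$, apply Lemma B.1 to each operator $4^{-p}\iota_{j,S}^{\mathsf T}\Pi\iota_{j,S}$ with $|S|>k$, using parameters $(4^{-p}\epsilon^2,\beta)$. This is allowed because its trace is at most $M=o(d^{|S|})$. Merge the resulting lists. If $m\ne0$, also include $\pm m/\|m\|$ with $\varrho=\epsilon$.

We obtain lists $\mathcal Z_\varrho(\Pi,m)$ of size at most $C_pe^{\beta\varrho^2d}$, where $\varrho$ ranges over a finite set that does not depend on $d,\Pi,m$.

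Write $x=x^{\rm alg}$. A *correction* at time $t$ replaces $m$ by $m+\varrho z$, where $z\in\mathcal Z_\varrho(\Pi_t,m)$ and $\langle x-m,z\rangle\ge\varrho$. It decreases $\|x-m\|^2$ by at least $\varrho^2$.

Start from $m_0=0$. For $t=1,\dots,M$, obtain $m_t$ from $m_{t-1}$ by making corrections at time $t$ until none is available. Throughout, $\|x-m\|\le1$ and $\|m\|\le2$. The sequence $h_t:=\|x-m_t\|^2$ is non-increasing, and the corrections satisfy $\sum\varrho^2\le1$.

With $y=x-m_t$, the absence of a correction implies
$$|\langle y,m_t\rangle|\le2\epsilon,\qquad\|\Pi_t\varphi(x)\|\le\|\varphi_{\le k}(m_t,y)\|+C_p\epsilon.$$
Now $\|\varphi_{\le k}(m_t,y)\|^2$ is a fixed polynomial in $h_t$ and $\langle y,m_t\rangle$, because $\|m_t\|^2=1-h_t-2\langle y,m_t\rangle$. When $\langle y,m_t\rangle=0$, the terms for distinct $S$ are orthogonal, and the polynomial equals $v(h_t)^2$. Thus $\|\Pi_t\varphi(x)\|\le v(h_t)+C_p\sqrt\epsilon$.

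Choose $\epsilon$ so that $C_p\sqrt\epsilon\le v(H_{\ell_*-1})$. Then, for $\ell<\ell_*$ and $0\le t\le M$,
$$h_t>H_\ell\quad\Longrightarrow\quad\|\Pi_t\varphi(x)\|\le2v(H_\ell).$$

For $\ell<\ell_*$, let $t_\ell$ be the last time with $h_t>H_\ell$, and set $t_{\ell_*}=0$. Since $\|\Pi_M\varphi(x)\|=1>2v(h)$, we have $t_{\ell_*}\le\dots\le t_0<M$. Define
$$K_\ell:=\{x'\in\mathbb S^{d-1}:\|x'-m_{t_\ell+1}\|^2\le H_\ell\}.$$
By construction,
$$x\in K_\ell\ \ (\ell\le\ell_*),\qquad\|\Pi_{t_\ell}\varphi(x)\|\le2v(H_\ell)\ \ (\ell<\ell_*).\tag{5}$$

### B.3 Union bound over the advice

The *advice* consists of the times $t_\ell$ and, for each correction, its time, its value of $\varrho$ and its position in the list. The number of corrections is bounded independently of $d$, and $\sum\varrho^2\le1$. So the advice belongs to a deterministic set of at most $d^{O(1)}e^{\beta d}$ strings.

Fix any string in this set, and define $m_t$ and $K_\ell$ by following its instructions. Skip any instruction that names a missing entry or would give $\|m\|>2$. The times $t_\ell$ are now deterministic. Moreover, $m_{t+1}$ is a function of $\Pi_1,\dots,\Pi_{t+1}$, so $K_\ell$ is $\mathcal F_{t_\ell}$-measurable.

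For each $\ell<\ell_*$, apply Lemma A.1 with
$$\Pi=\Pi_{t_\ell}-\Pi_{t_{\ell+1}},\qquad T=\varphi(K_{\ell+1}),\qquad v=2v(H_\ell),\qquad\tau=1.$$
Let $G'$ be an independent copy of $G$. Conditionally on $\mathcal F_{t_0}$, apply the lemma also to $G'$, with $\Pi=\Pi_{t_0}$, $T=\varphi(K_0)$ and $v=2v(h)$. Outside an event of probability $(\ell_*+1)e^{-d}$, every $x$ satisfying (5) obeys
$$\|G\Pi_{t_0}\varphi(x)\|+\|G'\Pi_{t_0}\varphi(x)\|\le C\Delta(h)\sqrt d.\tag{6}$$

The matrix $\hat G:=G'\Pi_{t_0}+G(I-\Pi_{t_0})$ is standard Gaussian and independent of $\mathcal F_{t_0}$. Since $h<1$, the set $K_0$ lies in a rotated copy of $\mathsf{Cap}(h)$. The minimum of $L(\hat G\varphi)$ over that cap is $1$-Lipschitz in $\hat G$. So, outside an event of probability $e^{-v(h)^2d/2}$,
$$\inf_{x\in K_0}L(\hat G\varphi(x))\ge\mathbb E_G\min_{\mathsf{Cap}(h)}L(f)-v(h)\sqrt d.\tag{7}$$

For large $d$, the bounds (6) and (7) hold for all strings simultaneously, with probability at least $1-e^{-v(h)^2d/5}$. Apply them to the true advice and to $x^{\rm alg}$. The left side of (6) bounds $\|f(x)-\hat G\varphi(x)\|$, and $v(h)\le\Delta(h)$. This proves Theorem 2. ∎

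## C Gaussian comparison: Proof of Proposition 4.1

In the remaining appendices, constants may depend on $\alpha,\eta$, but not on $E,p,d$. We write $o_E(1)$ for a quantity that vanishes when $d\to\infty$ and then $E\to\infty$, uniformly in $p$ and $s$.

Let $\lambda=E/\sqrt{1-\alpha}$ and $K=\mathsf{Cap}(s/p)$. Take independent $z\sim\mathsf N(0,1)$ and $g\sim\mathsf N(0,I_n)$. On $K\times\mathbb S^{n-1}$, compare the processes
$$\langle e,f(x)-b\rangle+z\qquad\text{and}\qquad f_1(x)+\langle e,g-b\rangle.$$
They have the same mean. Their covariances differ by $(1-\langle x,x'\rangle^p)(1-\langle e,e'\rangle)\ge0$, which vanishes for $x=x'$. By Gordon's inequality [Gor85], $\min_x\max_e$ of the first process stochastically dominates that of the second. Using the symmetry of $f_1$, we get
$$e^{\lambda^2d/2}\,\mathbb Ee^{-\lambda\sqrt d\min_K\|F\|}\le\mathbb Ee^{\lambda\sqrt d\max_Kf_1}\cdot\mathbb Ee^{-\lambda\sqrt d\|g-b\|}.\tag{8}$$

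**The second factor.** For $a>\|b\|$, the Poisson kernel formula reads
$$\int_{\mathbb R^n}e^{-a\|w\|-\langle b,w\rangle}dw=2^n\pi^{(n-1)/2}\,\Gamma\big(\tfrac{n+1}2\big)\,a\,(a^2-\|b\|^2)^{-(n+1)/2}.$$
Write $g=b+w$ and drop the factor $e^{-\|w\|^2/2}$ from the density. By Stirling's formula,
$$\frac2d\log\mathbb Ee^{-\lambda\sqrt d\|g-b\|}\le-E^2+\alpha\log\frac{\alpha}{e(\lambda^2-E^2)}+o_E(1)=-E^2-\alpha\log(e\lambda^2)+o_E(1).\tag{9}$$

**The first factor.** Let $r=\lambda^{-3/4}$. The cap $K$ can be covered by $(s/r^2)^{d/2}e^{o_E(1)d}$ balls $\mathsf B_y(r)$, by Rogers' random covering argument [Rog63]. Indeed, the $r/\sqrt p$-neighborhood of $K$ has measure at most $((\sqrt s+r)^2/p)^{d/2}e^{o(d)}$. Draw centers uniformly from this neighborhood, and use the balls $\mathsf B_y((1-1/d)r)$ to cover an $r/(d\sqrt p)$-net of $K$, which has $e^{O(d\log d)}$ points.

Fix one ball $\mathsf B_y(r)$ and use (4). Write the first row of $A_y$ as $a_0y+a_\perp$, and write $\theta_y(x)=wy+\theta_\perp$. By Lemma A.2, $w\in[0,1]$ and $\|\theta_\perp\|^2\le\min\{r^2,1-w^2\}$. With $\gamma=\lambda^2r^2/(1+\lambda^2r^2)$, we have
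$$\lambda\sqrt d\,\langle a_\perp,\theta_\perp\rangle\le\frac\gamma2\|a_\perp\|^2+\frac{d\lambda^2\|\theta_\perp\|^2}{2\gamma}\le\frac\gamma2\|a_\perp\|^2+\frac d2\big(\lambda^2(1-w^2)+1\big).$$
Direct integration gives
$$\mathbb E\sup_{w\in[0,1]}e^{\lambda\sqrt d\,a_0w-d\lambda^2w^2/2}\le1+\lambda\sqrt d,\qquad\mathbb Ee^{\gamma\|a_\perp\|^2/2}\le(1+\lambda^2r^2)^{d/2}.$$

The remainder in (4) is independent of $a_0$ and $a_\perp$, and has variance at most $r^4$. By Lemma A.1, its supremum over the ball has mean at most $Cr^2\sqrt{d\log\lambda}$. By Gaussian concentration it contributes a factor at most
$$\exp\big(Cd\lambda r^2\sqrt{\log\lambda}+d\lambda^2r^4/2\big)=e^{o_E(1)d}.$$
Summing over the balls and using $\lambda r\to\infty$, we obtain
$$\frac2d\log\mathbb Ee^{\lambda\sqrt d\max_Kf_1}\le\lambda^2+\log(es\lambda^2)+o_E(1).\tag{10}$$

Since $\log\kappa=E^2-(1-\alpha)\log(e\lambda^2)$, equations (8)–(10) yield
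$$\mathbb Ee^{-\lambda\sqrt d\min_K\|F\|}\le(s/\kappa)^{d/2}e^{o_E(1)d}\le e^{-(\eta/2-o_E(1))d}.$$
By Markov's inequality, $\mathbb P\big(\min_K\|F\|\le\eta\sqrt d/(4\lambda)\big)\le e^{-\eta d/8}$. ∎

## D Second moment method: Proof of Proposition 4.2

Rotate the equations so that $b=\|b\|e_1$. Set
$$r=E^{-0.9},\qquad\rho=E^{-1.1},\qquad s_0=(1+\eta/4)\kappa.$$

### D.1 The linear system

For $A\in\mathbb R^{n\times d}$, let $a$ be its first row and $A'$ the matrix of the other rows. Let $P$ be the projection onto $\ker A'$, and set $\theta_*=Pa/\|Pa\|$. Define $\mathcal E_y$ as the set of matrices such that:

- (i) $(1+\rho^2)\|b\|\le\|Pa\|\le(1+2\rho^2)\|b\|$;
- (ii) $\sigma_{\min}(A')\ge\frac12(1-\sqrt\alpha)\sqrt d$ and $\|(I-P)a\|\le2\sqrt d$;
- (iii) $\|\theta_*-y\|\le r$.

Let $A$ be standard Gaussian. Then $\|Pa\|^2\sim\chi^2_{d-n+1}$ is independent of event (ii), which holds with high probability. Conditions (i) and (ii) are rotation invariant, so $\theta_*$ is uniform given them. Since $E^2\rho^2\to0$, the chi-square density gives
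$$\pi_0:=\mathbb P(A\in\mathcal E_y)=(r^2/\kappa)^{d/2}e^{o_E(1)d}.\tag{11}$$

Every $A\in\mathcal E_y$ has the following two properties.

*Rigidity.* Suppose $\|\theta\|\le1$ and $\|A\theta-b\|\le\delta\sqrt d$. By (ii), $\|(I-P)\theta\|\le C\delta$, and so $\langle Pa,\theta\rangle\ge\|b\|-C\delta\sqrt d$. Together with (i), this gives
$$\|\theta-\theta_*\|^2\le2-2\langle\theta,\theta_*\rangle\le C(\rho^2+\delta/E).\tag{12}$$

*A regular solution.* Choose measurably a unit vector $\theta_0\in\ker A'$ with $\langle\theta_0,\theta_*\rangle=\|b\|/\|Pa\|$. Then $A\theta_0=b$ and $\|\theta_0-\theta_*\|\le2\rho$.

For a unit vector $z=(z_1,z')\in\mathbb R^n$, the projection of $A^{\mathsf T}z$ onto $\theta_0^\perp$ is the orthogonal sum
$$z_1(Pa-\|b\|\theta_0)+\big(z_1(I-P)a+A'^{\mathsf T}z'\big).$$
The first term has norm at least $|z_1|\rho\|b\|$. The second has norm at least $(c\|z'\|-2|z_1|)\sqrt d$. As $E\rho\le1$, it follows that
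$$\sigma_{\min}(A|_{\theta_0^\perp})\ge cE\rho\sqrt d=cE^{-0.1}\sqrt d.\tag{13}$$

### D.2 Good points

When $A_y\in\mathcal E_y$, let $x_y$ be the unit vector in the direction of
$$\langle\theta_0,y\rangle y+p^{-1/2}(\theta_0-\langle\theta_0,y\rangle y).$$
Since $\|\theta_0-y\|\le r+2\rho$, we have $x_y\in\mathsf B_y((1+o_E(1))r)$. By Lemma A.2, $\theta_y(x_y)=(1-O(r^4))\theta_0$.

Write $\bar u(x):=\max\{r,\min\{1,\sqrt p\|x-y\|\}\}$. Call $y$ *good* if $A_y\in\mathcal E_y$ and:

- (iv) $\|GR_y\varphi(x)\|\le E^{0.1}\bar u(x)^2\sqrt d$ for all $x\in\mathsf B_y(E)$;
- (v) $\|GV\|_{\rm op}\le3\sqrt d\,\|V\|_{\rm op}$, where $V:=R_yJ_{x_y}|_{x_y^\perp}$.

Given $A_y$, both conditions hold with high probability. For (iv), apply Lemma A.1 and part 1 of Lemma A.2 on the $O(\log E)$ balls $\mathsf B_y(2^ir)$ with $2^ir\le2E$. This gives the bound $C\bar u(x)^2\sqrt{d\log E}$. Condition (v) is the usual norm bound for a Gaussian matrix of size at most $d\times d$. Hence $\mathbb P(y\text{ good})\ge\pi_0/2$.

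**Lemma D.1.** *If $y$ is good, then $\|F(x_y)\|\le CE^{-1.7}\sqrt d$ and $\sigma_{\min}(Z(x_y))\ge cE^{-0.1}\sqrt d$.*

*Proof.* Write $x=x_y$. By (4) and (iv), $\|F(x)\|\le Cr^4\|b\|+CE^{0.1}r^2\sqrt d$, which is the first bound.

Let $U=J_y^{\mathsf T}J_x|_{x^\perp}$. Part 3 of Lemma A.2, with $w'$ the projection of $w$ onto $y^\perp$, gives $\|V\|_{\rm op}\le Cr$. Thus $\|Uw\|\ge(1-Cr^2)\|w\|$.

For $w\perp x$ we have $\langle\varphi(x),J_xw\rangle=0$. Therefore
$$|\langle\theta_y(x),Uw\rangle|=|\langle R_y\varphi(x),Vw\rangle|\le Cr^3\|w\|.$$
It follows that $U':=(I-\theta_0\theta_0^{\mathsf T})U$ is a bijection from $x^\perp$ to $\theta_0^\perp$, with all singular values at least $1/2$. Finally,
$$Z(x)=A_yU'+b\,\theta_0^{\mathsf T}U+GV.$$
The last two terms have norm at most $C(Er^3+r)\sqrt d$. The second bound now follows from (13). ∎

**Lemma D.2.** *If $y$ and $y'$ are good and $y'\in\mathsf B_y(E-1)$, then $y'\in\mathsf B_{x_y}((1+o_E(1))r)$.*

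*Proof.* Let $x=x_{y'}\in\mathsf B_y(E)$ and $u=\sqrt p\|x-y\|$. By Lemma D.1 for $y'$, and by (4) and (iv) for $y$,
$$\|A_y\theta_y(x)-b\|\le CE^{0.1}\bar u(x)^2\sqrt d.$$
Then (12) gives
$$\|\theta_y(x)-\theta_*\|\le C\rho+CE^{-0.45}\bar u(x)=o_E(1)\,\bar u(x).\tag{14}$$

On the other hand, $\|\theta_y(x)-y\|\ge c\min\{1,u\}$. For $u\le1/2$ this follows from parts 1 and 2 of Lemma A.2. For $1/2\le u\le E\le\sqrt p$ it follows from $\langle\theta_y(x),y\rangle=\langle x,y\rangle^p\le e^{-u^2/2}$.

Comparing with (iii) and (14) forces $u\le Cr$. Hence both $\theta_y(x)$ and $\theta_y(x_y)$ are within $o_E(1)r$ of $\theta_*$. By Lemma A.2,
$$\sqrt p\|x-x_y\|\le\|\theta_y(x)-\theta_y(x_y)\|+Cr^2=o_E(1)r.$$
Since $y'\in\mathsf B_x((1+o_E(1))r)$, the claim follows. ∎

### D.3 Moments and concentration

Let $X:=\mu\{y\in\mathsf{Cap}(s_0/p):y\text{ good}\}$. By (11),
$$\mathbb EX\ge(1+\eta/4)^{d/2}(r^2/p)^{d/2}e^{o_E(1)d}.$$

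*Near pairs.* By Lemma D.2, pairs with $\sqrt p\|y-y'\|\le E-1$ contribute to $\mathbb EX^2$ at most
$$\mathbb EX\cdot(r^2/p)^{d/2}e^{o_E(1)d}\le(\mathbb EX)^2.$$

*Far pairs.* For any other pair in the cap, $q=\langle y,y'\rangle$ satisfies $1+q\ge2(1-s_0/p)\ge3\eta/4$. Hence $t=p(1-q^2)\ge\eta E^2/4$. By part 4 of Lemma A.2, the cross-covariance of $A_y$ and $A_{y'}$ has operator norm at most
$$C(1+t)e^{-t/4}\le\chi:=e^{-\eta E^2/20}.$$

We use the two-function form of Nelson's hypercontractive inequality [Nel73]. If $Y,Y'$ are jointly Gaussian standard vectors whose cross-covariance has norm at most $\chi$, then
$$\mathbb P(Y\in S,\,Y'\in S')\le\big(\mathbb P(Y\in S)\,\mathbb P(Y'\in S')\big)^{1/(1+\chi)}.$$
Since $\pi_0\ge e^{-E^2d}$, both points are good with probability at most $\pi_0^2e^{2\chi E^2d}$.

Altogether $\mathbb EX^2\le5e^{2\chi E^2d}(\mathbb EX)^2$, and so
$$\mathbb P(X>0)\ge\tfrac15e^{-2\chi E^2d}.$$

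We amplify this probability by concentration, following Frieze [Fri90]. Let $\mathcal G$ be the closed set of matrices $G$ for which some $x\in\mathsf{Cap}(s/p)$ satisfies the two bounds of Lemma D.1. If $y\in\mathsf{Cap}(s_0/p)$ is good, then $x_y\in\mathsf{Cap}(s/p)$. Hence $\mathbb P(G\in\mathcal G)\ge\mathbb P(X>0)$.

By Gaussian concentration, with high probability $G$ is within Frobenius distance $3E\sqrt{\chi d}$ of $\mathcal G$. For fixed $x$, both $\|F(x)\|$ and $\sigma_{\min}(Z(x))$ are $1$-Lipschitz in $G$. Since $E\sqrt\chi$ decays faster than any power of $E$, Proposition 4.2 follows. ∎

## E Analysis of the algorithm: Proof of Theorem 1(b)

Let $K'$ be the set of unit vectors within distance $1/\sqrt p$ of $\mathsf{Cap}(s/p)$, and define
$$T:=\{J_xw:\ x\in K',\ w\perp x,\ \|w\|\le1\}.$$
By part 3 of Lemma A.2, the sets $T$ and $T-T$ satisfy the hypothesis of Lemma A.1 with $R=C\sqrt s$. So does $\varphi(K')$.

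*Proof of Lemma 5.1.* We have $\tilde f=GQ\varphi$, where $Q$ projects onto the multi-indices with at most $k$ entries different from $1$. Let $z=1+\eta$ and $S=\operatorname{diag}(1,\sqrt z,\dots,\sqrt z)$. Then
$$\|(I-Q)\psi\|^2\le z^{-k}\|S^{\otimes p}\psi\|^2.$$

For $x\in\mathsf{Cap}(s/p)$ we have $1\le\|Sx\|^{2p}\le e^{\eta s}$. For a unit vector $w\perp x$ we also have $\langle Sx,Sw\rangle^2\le s/p$. Therefore
$$\|S^{\otimes p}J_xw\|^2=\|Sx\|^{2p-2}\|Sw\|^2+(p-1)\|Sx\|^{2p-4}\langle Sx,Sw\rangle^2\le(2+s)e^{\eta s}.$$
Since $k\ge zs$ and $z\log z>\eta$, both $(I-Q)\varphi(x)$ and $(I-Q)J_xw$ have norm at most $e^{-c(\eta)s}$ for large $s$. Now apply Lemma A.1 with $\Pi=I-Q$. ∎

*Proof of Theorem 1(b).* For large $E$ and $d$, step 1 uses at most $d^{k+1}\le d^{(1+\eta)\kappa}$ evaluations. We have $k\ge(1+\eta/6)s$, so Lemma 5.1 applies. Together with Proposition 4.2, it shows that with high probability step 2 succeeds, and that any point $x_0$ it returns has $\|F(x_0)\|\le3E^{-1.6}\sqrt d$.

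Let $\Phi(u)=F(x(u))$, $\tilde Z=\tilde Z(x_0)$ and $\omega=E^{-1.3}$. For $\|u\|\le\omega$ and a unit vector $w\perp x_0$,
$$D\Phi(u)w=GJ_{x(u)}w',\qquad w'=\frac{w-\langle w,x(u)\rangle x(u)}{\|x_0+u/\sqrt p\|}.$$
Here $\|w'-w\|\le2\omega$ and $\sqrt p\|x(u)-x_0\|\le\omega$. So $J_{x(u)}w'-J_{x_0}w$ is an element of $T-T$ of norm at most $3\omega$.

Apply Lemma A.1 to $T-T$ with $v=3\omega$, and recall that $\log s\le E^2$. With Lemma 5.1 this gives, with high probability and uniformly over $x_0$,
$$\sup_{\|u\|\le\omega}\|D\Phi(u)-\tilde Z\|_{\rm op}\le C\omega E\sqrt d=CE^{-0.3}\sqrt d.$$

Consider the map $u\mapsto u-\tilde Z^+\Phi(u)$ on the ball of radius $\omega$ in the row space of $\tilde Z$. Since $\|\tilde Z^+\|_{\rm op}\le2E^{0.2}/\sqrt d$, its Lipschitz constant is at most $CE^{-0.1}\le1/2$. It moves the origin by at most $6E^{-1.4}\le\omega/2$. It is therefore a contraction of this ball.

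Its fixed point $u_*$ satisfies $\Phi(u_*)=0$, because $\tilde Z^+$ is injective. Thus $x^*=x(u_*)\in\mathsf{Sol}(0)$, and $\|x(u_N)-x^*\|\le\|u_N-u_*\|\le2^{-N}$. ∎
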